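# THE EXACT PRICE OF AN UNKNOWN DESIGN IN MIMICKING THE BLOCKWISE ORACLE FOR CONDITIONAL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

When the design density is known, a conditional density estimator can match the mean integrated squared error of a blockwise-shrinkage oracle with asymptotic factor one. This article determines how much of that result survives when the design density is unknown. The setting is a bounded conditional density with mixed covariates and an oracle that uses at most $n^{1-\delta}$ Fourier coefficients, under mild restrictions on its blocks. If the design density lies between $a<1$ and $b>1$, the best factor that can be guaranteed for every fixed design and nonparametric conditional density is the Kantorovich constant $(a+b)^2/(4ab)$. One estimator attains it for all $a$ and $b$, and the same estimator has factor one for every continuous positive design. The lower bound is a fine-scale Simpson's paradox. It needs only one point of discontinuity, and it holds with any number of extra observations of the covariates. Without an upper bound on the design density, even the oracle's rate cannot be guaranteed.

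KEY WORDS: Blockwise shrinkage; Kantorovich inequality; Lower bound; Nonparametric; Oracle inequality; Passive experiment; Simpson's paradox.

## 1. INTRODUCTION

Suppose that we observe $n$ independent copies of $(X,Y)$, where $Y\in[0,1]$ is a response and the predictor $X$ consists of $m\ge1$ continuous covariates and one categorical covariate. The joint density is $p(x)f(y|x)$, and the aim is to estimate $f$ under the mean integrated squared error (MISE).

Our benchmark is the manuscript of Efromovich listed in the references, hereafter EF. It introduces a blockwise-shrinkage oracle that adapts to smoothness and discards conditionally irrelevant covariates. It then shows that an estimator which knows $p$ matches the oracle with factor $1+o(1)$ at every bounded nonparametric $f$. The design only has to be bounded away from zero. For a passive experiment, where $p$ is unknown, Remark 2 of EF recommends a plug-in estimate of $p$, possibly based on extra observations of the covariates.

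Earlier results on unknown designs do not tell us how far this extension can go. Efromovich (2007) obtains a sharp oracle inequality for one predictor, assuming that $f$ is in a Sobolev class and $p$ has a bounded derivative. Least squares model selection, as in Brunel, Comte and Lacour (2007) and Akakpo and Lacour (2011), avoids smoothness of $p$ but does not identify the best constant. Bertin, Lacour and Rivoirard (2016) study the effect of the design on rates at a point. In regression under covariate shift, Amortila, Cao and Krishnamurthy (2024) show that least squares can multiply an approximation error by the density ratio, and that this is avoidable if the error is measured in the supremum norm.

We give an exact answer. Set
$$K(\kappa):=\frac{(1+\kappa)^2}{4\kappa},\qquad \kappa\ge1 .$$
For fixed designs with $a\le p\le b$, the smallest achievable limiting ratio of MISE to the oracle's risk is $K(b/a)$. For continuous positive designs factor one is achievable, with no smoothness of $f$ and no modulus of continuity of $p$. Under EF's assumption $p\ge a$ alone, no continuous increasing function of the oracle's risk that vanishes at zero bounds the MISE.

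The constant $K$ comes from the inequality of Kantorovich (1948), whose familiar statistical use is to bound the inefficiency of least squares; see Bloomfield and Watson (1975). Here it bounds a bias. The main difficulty is that this bias interacts with the bias of shrinkage. The interaction is real: we show that if the design may change with $n$, the constant $K$ is not attainable. For a fixed design we remove the interaction by a new nonlinear shrinkage.

Section 2 describes the oracle, and Section 3 defines the estimator. Section 4 presents the oracle inequality and the lower bounds. Section 5 explains the example behind the lower bounds. The Appendix contains the proofs.

## 2. ORACLE AND ASSUMPTIONS

Let $x=(u,v)\in\mathcal X:=[0,1]^m\times\{0,\dots,m'\}$. Integrals over $\mathcal X$, and the density $p$, refer to the uniform probability measure, so the uniform design is $p\equiv1$. The $L_2$ and $L_4$ norms are $\|\cdot\|$ and $\|\cdot\|_4$. The risk of an estimator $F$ is $R_n(F;f,p):=E\|F-f\|^2$.

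We use the bases of EF. For the response, $\varphi_{2i-1}(y)=2^{1/2}\sin(2\pi iy)$ and $\varphi_{2i}(y)=2^{1/2}\cos(2\pi iy)$. For the predictor, $\{\psi_\nu\}$ is the tensor product of $m$ cosine bases and an orthonormal basis for the categorical covariate. For $\iota=(j,\nu)$ with $j\ge1$, put $e_\iota:=\varphi_j\psi_\nu$, and let $C_0:=\sup_\iota\|e_\iota\|_\infty$. Then $f=1+\sum_\iota\theta_\iota e_\iota$.

Let $B_1,B_2,\dots$ be finitely many disjoint deterministic blocks of indexes, which may depend on $n$. Their lengths are $L_k$, their union is $W$, and $N:=|W|$. A vector $w\in\mathbb R^W$ is identified with the function $\sum w_\iota e_\iota$, and $\theta:=(\theta_\iota,\iota\in W)$. We write $w_k$ for the part of $w$ in block $k$ and $w_A$ for its part in a set $A$ of blocks. The total length of $A$ is $d_A$, and $\mathcal S_A$ is the corresponding linear span.

The oracle knows both $f$ and $p$. It computes $\tilde\theta_\iota:=n^{-1}\sum_l e_\iota(Y_l,X_l)/p(X_l)$ and multiplies each block by the constant that minimizes the risk. Its risk is
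$$R_n^*:=\sum_k r(\|\theta_k\|^2,V_k^*)+T,\qquad r(S,V):=\frac{SV}{S+V},\qquad T:=\sum_{\iota\notin W}\theta_\iota^2, \tag{1}$$
where $V_k^*:=E\|\tilde\theta_k-\theta_k\|^2$. We let the oracle use the known constant term of $f$; estimating it in a separate block would add $O(n^{-1})$. As in EF, $f$ is called *nonparametric* if $nR_n^*\to\infty$.

**Assumption 1.** *$f\le C_1<\infty$ and $p\ge a>0$.*

**Assumption 2.**

*(i) $(2i-1,\nu)\in B_k$ if and only if $(2i,\nu)\in B_k$.*

*(ii) For every $n$ there are at most $\mathcal N(L)<\infty$ blocks of length $L$, where $\log(1+\mathcal N(L))=o(L)$.*

*(iii) $N=O(n^{1-\delta})$ for some $\delta>0$, and each index belongs to $W$ for all sufficiently large $n$.*

Part (i) is condition (15) of EF, and (ii) follows from its Assumption 2, read uniformly in $n$. Part (iii) is an additional restriction on the cutoffs. By (i),
$$V_k^*=n^{-1}\Big[\sum_{(j,\nu)\in B_k}\int\psi_\nu^2p^{-1}-\|\theta_k\|^2\Big]. \tag{2}$$
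Since $r(S,V)\le\min(S,V)$, for every set $A$ of blocks
$$R_n^*\le d_A/(an)+\operatorname{dist}^2(f-1,\mathcal S_A). \tag{3}$$
Distances are always taken in $L_2$.

The discontinuity of a design is measured by
$$\omega(p):=\inf_q\frac{\operatorname{ess\,sup}(p/q)}{\operatorname{ess\,inf}(p/q)},$$
where $q$ runs over positive continuous functions on $\mathcal X$. Thus $\omega(p)\le b/a$ if $a\le p\le b$, and $\omega(p)=1$ if $p$ is continuous and positive.

## 3. ESTIMATOR

The estimator uses only the data and the blocks. Let $n>3$ be even; otherwise drop one observation.

**Pilot estimate.** For each $j$ that occurs in $W$, set $W_j:=\{\nu:(j,\nu)\in W\}$. Let $\mathcal V_{j,i}$ be spanned by all $\psi_{\nu'}$ whose cosine frequencies are, coordinatewise, within $i$ of those of some $\nu\in W_j$. The categorical index of $\nu'$ is unrestricted. Put $M:=\lceil\log n\rceil$.

Split the sample into halves. In each half, regress $\varphi_j(Y)$ on $\mathcal V_{j,i}$ by least squares, average the fits over $i=M+1,\dots,2M$ in the manner of de la Vallée-Poussin, and retain the coefficients with $\nu\in W_j$. This gives $\theta^{(1)},\theta^{(2)}\in\mathbb R^W$. If a Gram matrix is singular, we stop and set $\hat f\equiv1$. Define
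$$\check\theta:=\tfrac12(\theta^{(1)}+\theta^{(2)}),\qquad \Delta:=\tfrac12(\theta^{(1)}-\theta^{(2)}),\qquad \hat V_k:=\|\Delta_k\|^2 .$$

For an explicit formula, let $\hat G_{j,i}$ be the empirical Gram operator of a half-sample on $\mathcal V_{j,i}$. For $w\in\operatorname{span}\{\psi_\nu:\nu\in W_j\}$ set $\hat Z_jw:=M^{-1}\sum_{i=M+1}^{2M}\hat G_{j,i}^{-1}w$. Then
$$\check\theta=n^{-1}\sum_{l=1}^n\zeta_l,\qquad \zeta_l:=\big(\varphi_j(Y_l)(\hat Z_j\psi_\nu)(X_l)\big)_{(j,\nu)\in W},$$
where $\hat Z_j$ comes from the half containing $l$. The same sum with signs reversed on the second half equals $\Delta$. Put $\hat\sigma^2:=2+\|n^{-1}\sum_l\zeta_l\zeta_l^\top\|_{op}$.

**Classification of blocks.** Introduce thresholds
$$t_k:=\max\{t(L_k),1/\log n\},\qquad t(L):=\min\big\{1,[L^{-1}\log(1+L+\mathcal N(L))]^{1/8}\big\}.$$
Assumption 2(ii) implies that $t(L)\to0$ and $t^4(L)L/\log(1+L+\mathcal N(L))\to\infty$. Hence
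$$\sup_n\sum_kL_k^2\exp(-s\,t_k^4L_k)<\infty\quad\text{for every }s>0. \tag{4}$$
Call block $k$ *weak* if $\|\check\theta_k\|^2\le(1+t_k)\hat V_k$, *strong* if $\|\check\theta_k\|^2>2\hat V_k/t_k$, and *moderate* otherwise. Let $\mathcal M$ be the set of moderate blocks.

**Shrinkage.** On the moderate blocks we estimate the noise in $\check\theta$ and subtract it. Define
$$\mathcal B_A:=\{w\in\mathcal S_A:\|w\|_4\le8C_0\hat\sigma(d_A/n)^{1/2}\},$$
$$\Psi(w):=\max_{A\subseteq\mathcal M}\Big[\operatorname{dist}^2(w_A,\mathcal B_A)-n^{-1}\sum_{k\in A}t_k^4L_k\Big].$$
The empty set is allowed, so the convex function $\Psi$ is nonnegative. Let $\hat\xi$ minimize over $w\in\mathcal S_{\mathcal M}$ the strongly convex function
$$J(w):=\|w\|^2+2\sum_{k\in\mathcal M}\big(\hat V_k-\langle w_k,\check\theta_k\rangle\big)_++n\Psi^2(w). \tag{5}$$
Set $\hat\theta_k$ equal to $0$, $\check\theta_k-\hat\xi_k$ or $\check\theta_k$ for a weak, moderate or strong block, respectively. The estimator $\hat f$ is $1+\sum_W\hat\theta_\iota e_\iota$ truncated to $[0,\log n]$.

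**Remark 1.** Without its last term, (5) gives the James–Stein type rule $\hat\theta_k=(1-\hat V_k/\|\check\theta_k\|^2)\check\theta_k$. The last term forces the subtracted function to be spread over its domain, as the noise is. This makes it almost orthogonal to the bias caused by the design. The idea is related to the limited translation rules of Efron and Morris (1972). We make no claim about computational cost.

## 4. ORACLE INEQUALITY AND LOWER BOUNDS

**Theorem 1. (Oracle inequality.)** *Let Assumptions 1–2 hold and let $p$ be bounded. Then for any $c\in(0,1)$ and all $n>3$,*
$$R_n(\hat f;f,p)\le(1+c)\big[R_n^*+\{K(\omega(p))-1\}T\big]+C_*n^{-1}. \tag{6}$$
*The finite constant $C_*$ depends on $c$, $C_1$, $p$ and the arrays of blocks, but not on $f$ or $n$.*

Thus only the oracle's truncation bias $T\le R_n^*$ is inflated. In the lower bounds an estimator may know $a$ and $b$. It may also use any finite number, depending on $n$, of extra independent observations of $X$.

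**Theorem 2. (Lower bound.)** *Let Assumption 2 hold and let $0<a<1<b\le\infty$. If $b=\infty$, fix a continuous increasing function $\Phi$ with $\Phi(0)=0$. For any sequence of estimators $F_n$ there exist a design $p$ with $a\le p\le b$, continuous except at $u=0$, and a continuous nonparametric $f$ with $1/2\le f\le3/2$, neither depending on $n$, such that:*

*(a) if $b<\infty$, then $\limsup_nR_n(F_n;f,p)/R_n^*\ge K(b/a)$;*

*(b) if $b=\infty$, then $R_n(F_n;f,p)>\Phi(R_n^*)$ for infinitely many $n$.*

The two theorems give the main conclusion.

**Corollary 1.** *Let Assumption 2 hold and $0<a<1<b<\infty$. Then*
$$\inf_{\{F_n\}}\ \sup_{f,p}\ \limsup_{n\to\infty}\frac{R_n(F_n;f,p)}{R_n^*}=\frac{(a+b)^2}{4ab},$$
*where the supremum is over designs with $a\le p\le b$ and bounded nonparametric $f$. The estimator $\hat f$ attains the infimum for all $a$ and $b$. If $p$ is continuous and positive, then $\limsup_nR_n(\hat f;f,p)/R_n^*\le1$ for every bounded nonparametric $f$.*

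The next result shows that the dependence of $C_*$ on $p$ cannot be reduced to dependence on $a$ and $b$. Its restriction on block lengths is condition (14) of EF.

**Theorem 3. (No uniform version.)** *Let Assumption 2 hold, let $\max_kL_k=O(n^{1/3})$, and let $\kappa>1$. Set $a=(\kappa+1)/(2\kappa)$ and $b=\kappa a$. There is $K'>K(\kappa)$ such that no sequence of estimators and no constant $C$ satisfy*
$$R_n(F_n;f,p)\le K'R_n^*+Cn^{-1}$$
*for all $n$, all $p$ with $a\le p\le b$ and all $f$ with $1/2\le f\le3/2$.*

We close the section with the deterministic fact that produces the constant in (6). Let $G_{j,i}:=E\hat G_{j,i}$, and define $Z_j$ from these operators as $\hat Z_j$ was defined from $\hat G_{j,i}$. For $w\in\mathbb R^W$ write $w=\sum_j\varphi_jw^j$, where each $w^j$ is a function of $x$.

**Lemma 1.** *Let $0<a\le p\le b<\infty$. There is a sequence $\varepsilon_n\to0$, depending only on $p$, such that for all $w\in\mathbb R^W$*
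$$\sum_j\|pZ_jw^j-w^j\|^2\le\min\big\{(K(\omega(p))-1+\varepsilon_n)\|w\|^2,\ \varepsilon_n^2\|w\|_4^2\big\}.$$

## 5. SIMPSON'S PARADOX AT A FINE SCALE

Suppose that one tenth of a region of predictors is sampled nine times as densely as the rest. An effect $w$ is present on nine tenths of the region and is reversed on the oversampled tenth. The two strata supply equally many observations on average, so the effect cancels in pooled data.

Now interlace the strata too finely for the sample to separate them. The oracle weights by $1/p$, recovers the average effect $0.8w$, and loses only about $0.36\|w\|^2$. An estimator cannot even determine the sign of $w$, and for one of the signs it loses about $\|w\|^2$ or more. The ratio is $25/9=K(9)$. Lower bounds based on undetectable variation of sampling weights go back to Robins and Ritov (1997).

Here is the general construction. For $0<a<b'<\infty$ put
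$$\bar p:=\frac{2ab'}{a+b'},\qquad\rho:=\frac{b'-a}{b'+a},\qquad\text{so that}\quad 1-\rho^2=\frac1{K(b'/a)}.$$
Let $I:=\{x:u\in[0,h]^m\}$, and let $p_0$ be a design equal to $\bar p$ on $I$. Let $f_0$ be a bounded conditional density. Let $w(y,x)$ vanish for $x\notin I$ and satisfy $|w|\le f_0$ and $\int w\,dy=0$.

Divide the range $[0,h]$ of the first covariate into $Q$ equal intervals. Regard each as a circle, and choose in it, independently, a uniformly located arc of relative length $a/(a+b')$. Within $I$, set $(p,g)=(b',-1)$ over the arcs and $(p,g)=(a,1)$ elsewhere. Outside $I$, set $(p,g)=(p_0,0)$. Then $p$ is a design and $f:=f_0+gw$ is a conditional density.

**Lemma 2.** *For fixed $n$ and a bounded estimator $F$, the average of $R_n(F;f,p)$ over the arcs converges, as $Q\to\infty$, to*
$$E_0\|F-f_0\|^2-2\rho E_0\langle F-f_0,w\rangle+\|w\|^2, \tag{7}$$
*where $E_0$ is the expectation under $(f_0,p_0)$.*

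## CONCLUSION

The oracle inequality of EF extends to passive experiments with leading constant arbitrarily close to one when the design is continuous and positive. For designs known only to lie between two positive constants, the exact asymptotic price is the Kantorovich constant, and extra covariates do not reduce it. These are worst-case statements over a class of designs. We do not claim that $K(\omega(p))$ is necessary at every individual $p$. The best constant that holds uniformly in $p$ with a parametric remainder is larger in the setting of Theorem 3, and its value remains open.

## APPENDIX: PROOFS

In the proofs of the upper bound, $a\le p\le b$ and $K:=K(\omega(p))$. Positive constants $C$ and $c_0$ may depend on $C_1$, $p$ and the blocks. These constants, all $o(1)$ terms and the meaning of "large $n$" do not depend on $f$. It suffices to treat large $n$, because $\hat f$ is truncated and $C_*$ can be increased.

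We use three published inequalities.

**(I1)** (Tropp 2012.) If $w_l\in\mathbb R^d$ are independent, $\|w_l\|^2\le B$ and $\|n^{-1}\sum_l Ew_lw_l^\top\|_{op}\le s$, then
$$\Pr\Big(\Big\|n^{-1}\sum_l(w_lw_l^\top-Ew_lw_l^\top)\Big\|_{op}>x\Big)\le2d\exp\Big\{-\frac{nx^2}{2B(s+x)}\Big\}.$$

**(I2)** (Klein and Rio 2005.) Let $\xi$ be a sum of independent centered vectors with norms at most $B$, and let $\operatorname{Var}\langle w,\xi\rangle\le s\|w\|^2$ for all $w$. Then, with an absolute constant $C$,
$$\Pr\big(\big|\|\xi\|-E\|\xi\|\big|>x\big)\le2\exp\Big\{-\frac{x^2}{C(s+BE\|\xi\|+Bx)}\Big\}.$$

**(I3)** (Talagrand 1988.) A convex $\lambda$-Lipschitz function of independent symmetric signs exceeds its median by more than $x$ with probability at most $4\exp\{-x^2/(16\lambda^2)\}$.

**Proof of Lemma 1.** Call a combination of the $\psi_\nu$ with all cosine frequencies at most $D$ a polynomial of degree $D$. Multiplication by it maps $\mathcal V_{j,i}$ into $\mathcal V_{j,i+D}$.

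Fix $j$, let $\Pi_i$ be the orthogonal projection on $\mathcal V_{j,i}$, and put $z_i:=G_{j,i}^{-1}w^j$. Then $\Pi_i(pz_i)=w^j$. Equivalently, $z_i$ is the projection of $w^j/p$ on $\mathcal V_{j,i}$ in $L_2(p)$.

For $i>M$ and any polynomial $q$ of degree $M$ we have $qw^j\in\mathcal V_{j,i}$. Therefore $\|pz_i-w^j\|\le b\|w^j(p^{-1}-q)\|$. Averaging over $i$, summing over $j$ and using Hölder's inequality, we get
$$\sum_j\|pZ_jw^j-w^j\|^2\le b^2\|w(p^{-1}-q)\|^2\le b^2\|p^{-1}-q\|_4^2\|w\|_4^2 .$$
Polynomials are dense in $L_4$, and the second bound follows.

For the first bound fix $\kappa>\omega(p)$. By uniform approximation there are a positive polynomial $q$ of some degree $D$ and a number $\alpha>0$ with $\alpha\le p_1:=p/q\le\kappa\alpha$ almost everywhere. Since $(p_1-\alpha)(\kappa\alpha-p_1)\ge0$, every $z\in\mathcal V_{j,i}$ satisfies
$$2\kappa^{1/2}\alpha\|p_1z\|\|z\|\le\|p_1z\|^2+\kappa\alpha^2\|z\|^2\le(1+\kappa)\alpha\langle p_1z,z\rangle\le(1+\kappa)\alpha\|\Pi_i(p_1z)\|\|z\|.$$
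This is the Kantorovich argument. Taking $z=qz_{i-D}$ gives $\|pz_{i-D}\|\le K^{1/2}(\kappa)\|\Pi_i(pz_{i-D})\|$, and hence
$$\|pz_i\|\le K^{1/2}(\kappa)\|w^j\|+(1+K^{1/2}(\kappa))\,b\,\|z_i-z_{i-D}\|.$$
The $z_i$ are projections on nested spaces, so for $M\ge D$
$$\sum_{i=M+1}^{2M}\|z_i-z_{i-D}\|^2_{L_2(p)}\le D\|w^j/p\|^2_{L_2(p)}\le Da^{-1}\|w^j\|^2 .$$
Thus the average of $\|pz_i\|^2$ is at most $(K(\kappa)+o(1))\|w^j\|^2$. Finally, $\|pz_i-w^j\|^2=\|pz_i\|^2-\|w^j\|^2$. Apply Jensen's inequality and let $\kappa\downarrow\omega(p)$. Lemma 1 is proved.

We next analyze the pilot estimate. Set $N^+:=\sum_j\dim\mathcal V_{j,2M}\le Cn^{1-\delta}\log^mn$. Let $\Omega$ be the event that $\|\hat G_{j,2M}-G_{j,2M}\|_{op}\le n^{-\delta/4}$ for all $j$ and both halves. By (I1), $\Pr(\Omega^c)\le Cn^{-2}$. The other Gram operators are compressions of these, and the spectrum of $G_{j,i}$ lies in $[a,b]$. So on $\Omega$
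$$\|\hat Z_j\|_{op}\le C,\qquad\|\hat Z_j-Z_j\|_{op}\le Cn^{-\delta/4}. \tag{A.1}$$
Let $E_X$ and $\Pr_X$ denote conditioning on all predictors, and write
$$\check\theta=\theta+\ell+\xi,\qquad\Delta=\bar\Delta+\xi',\qquad\text{where }\ell:=E_X\check\theta-\theta,\quad\bar\Delta:=E_X\Delta .$$

**Lemma A.1.** *There is a function $\chi\ge0$ of the predictors with $E\{\chi^2I(\Omega)\}\le Cn^{-\delta/2}T$ such that on $\Omega$*
$$\|\bar\Delta\|\le\chi,\qquad\|\ell\|\le[(K-1+\varepsilon_n)T]^{1/2}+\chi,\qquad|\langle w,\ell\rangle|\le\beta\|w\|_4\ \text{ for all }w\in\mathbb R^W,$$
*where $\beta:=\varepsilon_nT^{1/2}+\chi$.*

**Proof of Lemma A.1.** Write $E\{\varphi_j(Y)|X=x\}=\sum_{\nu\in W_j}\theta_{j\nu}\psi_\nu(x)+f_j^\perp(x)$, so that $\sum_j\|f_j^\perp\|^2\le T$. Least squares reproduces the first term exactly. Therefore
$$E_X\theta^{(s)}_{j\nu}-\theta_{j\nu}=\langle\hat Z_j\psi_\nu,\hat\gamma_j\rangle,$$
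where the coefficients of $\hat\gamma_j\in\mathcal V_{j,2M}$ are the half-sample means of $f_j^\perp\psi_{\nu'}$. We have $E\hat\gamma_j=\Pi_{2M}(pf_j^\perp)$ and $E\|\hat\gamma_j-E\hat\gamma_j\|^2\le CN^+n^{-1}\|f_j^\perp\|^2$.

Define $\ell^0\in\mathbb R^W$ by
$$\langle w,\ell^0\rangle:=\sum_j\langle Z_jw^j,pf_j^\perp\rangle=\sum_j\langle pZ_jw^j-w^j,f_j^\perp\rangle,$$
and set $\chi:=\max_{s=1,2}\|E_X\theta^{(s)}-\theta-\ell^0\|$. The moment bound for $\chi$ follows from (A.1). Also $\|\bar\Delta\|\le\chi$ and $\|\ell-\ell^0\|\le\chi$. Lemma 1, the Cauchy–Schwarz inequality and $\|w\|\le\|w\|_4$ give the remaining claims. Lemma A.1 is proved.

Set $V_k:=E_X\|\xi_k\|^2=E_X\|\xi'_k\|^2$, and let $P_k$ project on the span of $\theta_k$ and $\ell_k$. Fix a small $\eta>0$. Constants $C_\eta$ may depend on it, while $C$ and $c_0$ do not. Call block $k$ *regular* if $t_k\le\eta$ and
$$\max\Big\{\big|\|\xi_k\|-V_k^{1/2}\big|,\ \big|\|\xi'_k\|-V_k^{1/2}\big|,\ \|P_k\xi_k\|,\ \|\bar\Delta_k\|\Big\}\le t_k^2V_k^{1/2}. \tag{A.2}$$
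Let $\Gamma$ be the sum of $\Gamma_k:=t_k^{-1}(V_k+\|\xi_k\|^2+\hat V_k)$ over irregular blocks.

**Lemma A.2.** *On $\Omega$,*
$$c_0L_k/n\le V_k\le(1+o(1))\big(V_k^*+n^{-1}\|\theta_k\|^2\big)\le CL_k/n \tag{A.3}$$
*uniformly in $k$, and $E_X\Gamma\le C_\eta n^{-1}+C\chi^2\log^5n$.*

**Proof of Lemma A.2.** The conditional variances of $\varphi_{2i-1}(Y)$ and $\varphi_{2i}(Y)$ add up to $2(1-\lambda^2)$, where $\lambda:=\sup_sE\{\cos(2\pi iY-s)|X\}$. This cosine exceeds $\cos(\pi/(2C_1))$ on a set of length $1/(2C_1)$, whose conditional probability is at most $1/2$. Hence
$$c_0\le\operatorname{Var}(\varphi_{2i-1}(Y)|X)+\operatorname{Var}(\varphi_{2i}(Y)|X)\le2, \tag{A.4}$$
with $c_0$ depending only on $C_1$. By (A.1) and the second bound of Lemma 1, the half-sample mean of $(\hat Z_j\psi_\nu)^2$ is
$$\int p(Z_j\psi_\nu)^2+o(1)=\int\psi_\nu^2p^{-1}+o(1),$$
uniformly over $W$. The last integral lies in $[1/b,1/a]$. Assumption 2(i) gives $\hat Z_{2i-1}=\hat Z_{2i}$, so (A.4) and (2) yield (A.3).

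Boundedness of the bases and (A.1) give the first of the following relations. The second uses $E_X\langle w,\zeta_l\rangle^2\le C_1\sum_j(\hat Z_jw^j)^2(X_l)$:
$$\|\zeta_l\|^2\le CN^+,\qquad n^{-1}\sum_lE_X\langle w,\zeta_l\rangle^2\le C\|w\|^2. \tag{A.5}$$
Apply (I2) conditionally, with $s=C/n$ and $B=C(N^+)^{1/2}/n$. If $U$ is any of $\|\xi_k\|$, $\|\xi_k'\|$ and $\|P_k\xi_k\|$, then for $y>0$
$$\Pr{}_X\big(|U-E_XU|>yV_k^{1/2}\big)\le2\exp\Big\{-c_0\min\Big(y^2L_k,\frac{y^2n^{\delta/3}}{1+y}\Big)\Big\}.$$
Integration gives $E_XU^4\le CV_k^2$ and $\operatorname{Var}_XU\le CV_k(L_k^{-1}+n^{-\delta/3})$. Also $E_X\|P_k\xi_k\|\le C(V_k/L_k)^{1/2}$.

Recall that $t^4(L)L\to\infty$ and $t_k\ge1/\log n$. So, for large $L_k$ and $n$, the three means are within $t_k^2V_k^{1/2}/2$ of $V_k^{1/2}$, $V_k^{1/2}$ and $0$, respectively. Consequently, the conditional probability that one of the first three terms violates (A.2) is at most
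$$C\exp(-c_0t_k^4L_k)+C\exp(-c_0n^{\delta/4}).$$
Increasing $C$ covers short blocks as well.

Now use $\hat V_k\le2\|\xi_k'\|^2+2\|\bar\Delta_k\|^2$. The terms $\|\bar\Delta_k\|^2$ contribute at most $2\chi^2\log n$ to $\Gamma$. For the other terms there are three sources of irregularity.

- Violations by the first three terms of (A.2) contribute at most $C/n$ in expectation, by the Cauchy–Schwarz inequality, $t_k^{-1}\le CL_k$ and (4).
- A violation by the fourth term is determined by the predictors and implies $V_k\le\|\bar\Delta_k\|^2\log^4n$. Such blocks contribute at most $C\chi^2\log^5n$.
- For large $n$, the blocks with $t_k>\eta$ are bounded in length and number. They contribute at most $C_\eta/n$.

Lemma A.2 is proved.

Let $\hat\Sigma:=n^{-1}\sum_l\zeta_l\zeta_l^\top$ and $\Omega':=\{\|\hat\Sigma-E_X\hat\Sigma\|_{op}\le1\}$. On $\Omega$, (I1) and (A.5) give $\Pr_X(\Omega'^c)\le Cn^{-2}$. Put $\sigma^2:=1+\|E_X\hat\Sigma\|_{op}$. On $\Omega\cap\Omega'$ we have $\|\hat\Sigma\|_{op}\le\sigma^2\le\hat\sigma^2\le C$.

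**Lemma A.3.** *On $\Omega$, $E_X\{n\Psi^2(\xi_{\mathcal M})I(\Omega')\}\le Cn^{-1}$.*

**Proof of Lemma A.3.** Fix a nonempty deterministic set $A$ of blocks. Put $s:=C_0\sigma(d_A/n)^{1/2}$ and $\mathcal C:=\{w\in\mathcal S_A:\|w\|_4\le4s\}$, so that $2\mathcal C\subseteq\mathcal B_A$ on $\Omega'$.

At each point $(y,x)$, the value of $\xi_A$ is a sum of conditionally independent centered variables. Its variance is at most $s^2$, and by (A.5) its summands are bounded by $s$ for large $n$. Thus $E_X\|\xi_A\|_4^4\le4s^4$ and $\Pr_X(\xi_A\notin\mathcal C)\le1/64$.

Draw a conditionally independent copy of the responses, and mark the resulting objects by a star. With probability at least $1/2$, the event $\Omega'^*$ occurs and $\xi_A^*\in\mathcal C$. Therefore, for $z>0$,
$$\Pr{}_X\big(\Omega',\ \operatorname{dist}(\xi_A,\mathcal B_A)>z\big)\le2\Pr{}_X\big(\Omega^\circ,\ \operatorname{dist}(\xi_A-\xi_A^*,\mathcal C)>z\big),$$
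where $\Omega^\circ:=\{\|n^{-1}\sum_l(\zeta_l-\zeta_l^*)(\zeta_l-\zeta_l^*)^\top\|_{op}\le4\sigma^2\}$.

Multiply the differences $\zeta_l-\zeta_l^*$ by independent symmetric signs. This changes neither their joint law nor $\Omega^\circ$. Given differences in $\Omega^\circ$, the last distance is a convex $2\sigma n^{-1/2}$-Lipschitz function of the signs. The expected fourth power of the $L_4$ norm of the signed sum is at most $3(4s^2)^2=48s^4$. By Markov's inequality the distance has median zero. Now (I3) gives
$$\Pr{}_X\big(\Omega',\ \operatorname{dist}(\xi_A,\mathcal B_A)>z\big)\le Ce^{-c_0nz^2}.$$
Sum over all sets $A$ and use (4):
$$\Pr{}_X\big(\Omega',\ n\Psi(\xi_{\mathcal M})>z\big)\le Ce^{-c_0z}\prod_k\big(1+e^{-c_0t_k^4L_k}\big)\le Ce^{-c_0z}.$$
Integration proves Lemma A.3.

**Proof of Theorem 1.** The complement of $\Omega\cap\Omega'$ contributes at most $Cn^{-2}\log^2n$ to the risk, so we work on $\Omega\cap\Omega'$. For $\log n\ge C_1$ we have $\|\hat f-f\|^2\le\|\hat\theta-\theta\|^2+T$. Put
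$$S_k:=\|\theta_k\|^2,\qquad r_k:=r(S_k,V_k),\qquad\mathcal R:=\sum_kr_k .$$
For $k\in\mathcal M$ let $\alpha_k:=V_k/(S_k+V_k)$ if the block is regular and $\alpha_k:=0$ otherwise. Set $\mu_k:=1-\alpha_k$.

*Step 1: a basic inequality.* Since $J(w)-\|w\|^2$ is convex,
$$\|\xi_{\mathcal M}-\hat\xi\|^2\le J(\xi_{\mathcal M})-J(\hat\xi).$$
Use $\|\hat\xi_k-\alpha_k(\theta_k+\xi_k)\|^2\ge0$ and $z_+\ge\alpha_kz$ to get
$$\|\hat\xi_k\|^2+2\big(\hat V_k-\langle\hat\xi_k,\check\theta_k\rangle\big)_+\ge2\alpha_k\hat V_k-\alpha_k^2\|\theta_k+\xi_k\|^2-2\alpha_k\langle\hat\xi_k,\ell_k\rangle .$$
The error on a moderate block is $\xi_k-\hat\xi_k+\ell_k$. Expanding its square and combining the last two displays, we obtain
$$\|\hat\theta-\theta\|^2\le\sum_k\Lambda_k-2\sum_{k\in\mathcal M}\mu_k\langle\hat\xi_k,\ell_k\rangle-n\Psi^2(\hat\xi)+n\Psi^2(\xi_{\mathcal M}). \tag{A.6}$$
Here $\Lambda_k:=S_k$ for a weak block, $\Lambda_k:=\|\xi_k+\ell_k\|^2$ for a strong block, and for a moderate block
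$$\Lambda_k:=\|\xi_k+\ell_k\|^2-2\alpha_k\hat V_k+\alpha_k^2\|\theta_k+\xi_k\|^2+2\big(\hat V_k-\langle\xi_k,\check\theta_k\rangle\big)_+ .$$

*Step 2: the terms $\Lambda_k$.* Consider a regular block, drop the index $k$, and put $\tau:=\theta+\ell$. By (A.2), both $\|\xi\|^2$ and $\hat V$ equal $V(1+O(t^2))$, and
$$\|w+\xi\|^2=(\|w\|^2+V)(1+O(t^2))\quad\text{for }w\in\{\theta,\ell,\tau\}.$$
The constants in these relations are absolute. For sufficiently small $\eta$ we have the following three cases.

For a weak block, $\|\tau\|^2\le2tV$. If $S\le t^{1/2}V$, then $S\le(1+t^{1/2})r$. Otherwise $\|\tau\|^2\le2t^{1/2}S$, and the triangle inequality gives $S\le(1+Ct^{1/4})\|\ell\|^2$.

For a strong block, $\|\tau\|^2\ge V/t$, so $S$ or $\|\ell\|^2$ is at least $V/(4t)$. Accordingly, $V\le(1+4t)r$ or $V\le4t\|\ell\|^2$. In both cases $\Lambda\le(1+Ct)(r+\|\ell\|^2)$.

For a moderate block, $tV/2\le\|\tau\|^2\le3V/t$. The upper bound and (A.2) give $\langle\xi,\check\theta\rangle=V+O(t^{3/2}V)$. Since $V-2\alpha V+\alpha^2(S+V)=r$,
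$$\Lambda\le r+(1+Ct^2)\|\ell\|^2+Ct^{3/2}V.$$
The lower bound on $\|\tau\|^2$ gives $tV\le\min(V,4S+4\|\ell\|^2)\le8r+4\|\ell\|^2$.

Thus $\Lambda_k\le(1+C\eta^{1/4})(r_k+\|\ell_k\|^2)$ for every regular block.

For an irregular block, $\Lambda_k\le(1+\eta)\|\ell_k\|^2+C_\eta\Gamma_k$. For a strong block this is immediate. For a weak block use $\|\theta_k\|\le\|\ell_k\|+\|\xi_k\|+(2\hat V_k)^{1/2}$. For a moderate block use $\alpha_k=0$ and $\|\check\theta_k\|^2\le2\hat V_k/t_k$. Altogether,
$$\sum_k\Lambda_k\le(1+C\eta^{1/4})(\mathcal R+\|\ell\|^2)+C_\eta\Gamma. \tag{A.7}$$

*Step 3: the cross term.* For $A\subseteq\mathcal M$, split $\hat\xi_A$ into its nearest point in $\mathcal B_A$ and a remainder. Lemma A.1 and the definition of $\Psi$ give
$$|\langle\hat\xi_A,\ell\rangle|\le C\beta(d_A/n)^{1/2}+\|\ell\|\Big[\Psi(\hat\xi)+n^{-1}\sum_{k\in A}t_k^4L_k\Big]^{1/2}.$$
Take $A=\{k\in\mathcal M:\mu_k>s\}$, integrate over $s\in(0,1)$ and apply Jensen's inequality. On regular blocks $\mu_kV_k=r_k$, so (A.3) yields
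$$n^{-1}\sum_{\mathcal M}\mu_kL_k\le C(\mathcal R+\Gamma),\qquad n^{-1}\sum_{\mathcal M}\mu_kt_k^4L_k\le C(\eta^4\mathcal R+\Gamma).$$
It follows that
$$2\Big|\sum_{\mathcal M}\mu_k\langle\hat\xi_k,\ell_k\rangle\Big|\le C\eta(\mathcal R+\|\ell\|^2)+C_\eta(\beta^2+\Gamma)+\eta^{-1}\Psi(\hat\xi). \tag{A.8}$$

*Step 4: conclusion.* We have $\eta^{-1}\Psi-n\Psi^2\le(4\eta^2n)^{-1}$. Hence (A.6)–(A.8) imply
$$\|\hat\theta-\theta\|^2\le(1+C\eta^{1/4})(\mathcal R+\|\ell\|^2)+C_\eta(\beta^2+\Gamma+n^{-1})+n\Psi^2(\xi_{\mathcal M}).$$
The function $r$ is increasing in each argument, homogeneous of degree one, and 1-Lipschitz in $V$. So (A.3) and $\|\theta\|^2\le C_1$ give
$$\mathcal R\le(1+o(1))(R_n^*-T+C_1n^{-1}).$$
By Lemmas A.1–A.2, $E\{\|\ell\|^2I(\Omega)\}\le(K-1+o(1))T$ and $E\{(\beta^2+\Gamma)I(\Omega)\}\le o(1)T+C_\eta n^{-1}$. Together with Lemma A.3 and $T\le R_n^*$, this shows that for each fixed $\eta$
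$$R_n(\hat f;f,p)\le(1+C\eta^{1/4}+o(1))[R_n^*+(K-1)T]+C_\eta n^{-1}.$$
Choose $\eta$ with $C\eta^{1/4}\le c/2$. Theorem 1 is proved.

**Proof of Lemma 2.** For a fixed $x\in I$, averaging over the arcs gives $Ep(x)=\bar p$, $Ep(x)g(x)=0$ and $Eg(x)=\rho$, while $g^2(x)=1$.

Write the risk as an integral, over all observations and the point $(y,x)$, of the likelihood times $(F-f)^2(y|x)$. For almost every value of the integration variables, the first covariates of all the points involved are distinct. For large $Q$ the points in $I$ therefore fall in different intervals, and the average over the arcs factorizes. Each observed pair contributes $p_0f_0$, and each extra predictor contributes $p_0$. The loss contributes
$$(F-f_0)^2-2\rho(F-f_0)w+w^2.$$
The integrand is bounded by a constant multiple of the likelihood under $(f_0,p_0)$, so dominated convergence gives (7). Lemma 2 is proved.

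In the last two proofs we truncate $F_n$ to $[1/2,3/2]$, which does not increase its risk.

**Proof of Theorem 2.** Let $\mathcal P$ be the set of pairs $(f,p)$ where $f$ is a continuous conditional density with values in $[1/2,3/2]$, and $p$ is a design with $a\le p\le b$ that is continuous for $u\neq0$. Values of $p$ at $u=0$ are ignored. This set is complete under the metric
$$\|f-f'\|_\infty+\int|p-p'|+\sum_{i\ge1}2^{-i}\min\Big(1,\sup_{|u|\ge1/i}|p-p'|\Big).$$
If $b<\infty$, take $\Phi(z):=K'z$ with any $K'\in(0,K(b/a))$. We show that, for every $n_0$, the set
$$\mathcal O:=\{(f,p)\in\mathcal P:\ R_n(F_n;f,p)>\Phi(R_n^*)\text{ for some }n\ge n_0\}$$
is open and dense.

For fixed $n$, both risks are continuous under $L_1$ convergence of $f$ and $p$, provided that $f\le3/2$ and $p\ge a$. For the estimator, the loss is bounded and the laws of the data converge in total variation. For the oracle, use (1)–(2). Hence $\mathcal O$ is open.

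To prove density, fix $(f_0,p_*)\in\mathcal P$. After mixing it slightly with the pair $(1,1)$, we may assume that $|f_0-1|\le1/2-\gamma$ and $a+\gamma\le p_*\le b-\gamma$, where $\gamma>0$ can be taken arbitrarily small. Use the construction of Section 5 with a small $h$ and
$$w(y,x):=\pm\gamma\sin(2\pi y)\ \text{ for }x\in I .$$
Take $b'=b$ if $b<\infty$, and take $b'$ sufficiently large otherwise. In both cases
$$\Phi\big((1-\rho^2)\|w\|^2\big)<\|w\|^2. \tag{A.9}$$
Let $p_0$ equal $\bar p$ on $I$, and $p_*$ plus a normalizing constant outside $I$. Because $\bar p\le2$, this constant tends to zero as $h\to0$, uniformly in $b'$. For the same reason $\int|p-p_*|\to0$, uniformly in $b'$, $Q$ and the arcs. Fix $h$ so small that the constant is less than $\gamma/2$ in absolute value.

For every position of the arcs, $f=(f_0+\rho w)+(g-\rho)w$ and $\|(g-\rho)w\|^2=(1-\rho^2)\|w\|^2$. The function $f_0+\rho w$ depends on neither $n$ nor the arcs. So (3) and Assumption 2(iii) give
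$$R_n^*\le(1-\rho^2)\|w\|^2+o(1),$$
uniformly in $Q$, the arcs and the sign. By (A.9) we can fix $n\ge n_0$ for which the supremum of $\Phi(R_n^*)$ over these choices is less than $\|w\|^2$. The average of (7) over the two signs is at least $\|w\|^2$. Hence some $Q$, arcs and sign give $R_n(F_n;f,p)>\Phi(R_n^*)$.

It remains to restore continuity. Approximate $g$ in $L_1$ by continuous functions bounded by one. Approximate $p$ in $L_1$ by continuous functions that obey the bounds $a,b$ and agree with $p$ for $u\notin[0,2h]^m$. Correct their integrals with a vanishing multiple of a fixed continuous bump supported outside that cube, where the bounds have slack. By continuity of the risks the strict inequality persists. The resulting pair lies in $\mathcal O$, and it is arbitrarily close to $(f_0,p_*)$ when $\gamma$ and $h$ are small. Thus $\mathcal O$ is dense.

For every $i$, the pairs in which $f$ has more than $i$ nonzero Fourier coefficients also form an open dense set. By Baire's theorem, some pair belongs to all these sets and to all the sets $\mathcal O$, taken over $n_0$ and, if $b<\infty$, over rational $K'$. This pair satisfies (a) or (b).

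Finally, we check that this $f$ is nonparametric. Inequality (A.4) and
$$\int\psi_\nu^2p^{-1}\ge\Big(\int|\psi_\nu|\Big)^2\ge\|\psi_\nu\|_\infty^{-2}$$
give $V_k^*\ge c_0L_k/n$. Since $r(S,V)\ge\min(S,V)/2$,
$$nR_n^*\ge\tfrac12\sum_\iota\min(n\theta_\iota^2,c_0)\to\infty .$$
Theorem 2 is proved.

**Proof of Theorem 3.** Write $K:=K(\kappa)$, and suppose that the inequality holds with some $K'\le K+1$. Since $N\to\infty$ and $\max_kL_k=O(n^{1/3})$, we can choose sets $A$ of blocks with $d_A\to\infty$ and $d_A=O(n^{1/3})$.

Let $\tau\in\mathcal S_A$ have independent symmetric coefficients $\pm(s/n)^{1/2}$, where the constant $s>0$ is chosen below. Then $\|\tau\|^2=sd_A/n=:\varrho_n$, $n\varrho_n\to\infty$ and $\|\tau\|_\infty\to0$. Put $f_0:=1+\tau$ and $p_0:=1$. From now on $E_0$ includes averaging over $\tau$.

At $(f_0,p_0)$ we have $R_n^*\le\varrho_n$. So for large $n$ the assumed inequality gives
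$$E_0\|F_n-1\|^2\le C_2^2\varrho_n,\qquad C_2:=1+(K+2)^{1/2}.$$
Fix all signs but one, and let $q_+$ and $q_-$ be the two resulting densities of the data. Since $f_0\ge1/2$, subadditivity of the squared Hellinger distance gives $\int(q_+^{1/2}-q_-^{1/2})^2\le2s$. The posterior mean of the remaining sign has second moment
$$\int\frac{(q_+-q_-)^2}{2(q_++q_-)}\le\int(q_+^{1/2}-q_-^{1/2})^2\le2s .$$
By Jensen's inequality, $E_0\|E_0(\tau|\text{data})\|^2\le2s\varrho_n$. Take $s:=1/(8C_2^2)$. The Cauchy–Schwarz inequality then gives $E_0\langle F_n-1,\tau\rangle\le\varrho_n/2$, that is,
$$E_0\langle F_n-f_0,\tau\rangle\le-\varrho_n/2 .$$

Apply Lemma 2 with $I=\mathcal X$, $b'=b$ and $w=\lambda\tau$, where $\lambda>0$ is a constant. Here $\bar p=1$, and $1/2\le f\le3/2$ for large $n$. The limiting average risk of $F_n$ is at least $(\rho\lambda+\lambda^2)\varrho_n$. Since $\tau+\rho w\in\mathcal S_A$, inequality (3) bounds the oracle's average risk by $\{(as)^{-1}+\lambda^2/K\}\varrho_n$. Dividing by $\varrho_n$ and letting $n\to\infty$, we obtain
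$$K'\ge\frac{\rho\lambda+\lambda^2}{(as)^{-1}+\lambda^2/K}.$$
For $\lambda:=2K/(\rho as)$ the right side exceeds $K$ and depends only on $\kappa$. Any $K'>K$ smaller than both this number and $K+1$ is therefore impossible. Theorem 3 is proved.

## References

Akakpo, N., and Lacour, C. (2011), "Inhomogeneous and Anisotropic Conditional Density Estimation From Dependent Data," *Electronic Journal of Statistics*, 5, 1618–1653.

Amortila, P., Cao, T., and Krishnamurthy, A. (2024), "Mitigating Covariate Shift in Misspecified Regression With Applications to Reinforcement Learning," arXiv:2401.12216.

Bertin, K., Lacour, C., and Rivoirard, V. (2016), "Adaptive Pointwise Estimation of Conditional Density Function," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 52, 939–980.

Bloomfield, P., and Watson, G. S. (1975), "The Inefficiency of Least Squares," *Biometrika*, 62, 121–128.

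Brunel, E., Comte, F., and Lacour, C. (2007), "Adaptive Estimation of the Conditional Density in the Presence of Censoring," *Sankhyā*, 69, 734–763.

Efromovich, S. (2007), "Conditional Density Estimation in a Regression Setting," *The Annals of Statistics*, 35, 2504–2535.

Efromovich, S., "Dimension Reduction and Oracle Optimality in Conditional Density Estimation and Actuarial Application," manuscript, University of Texas at Dallas. (Cited as EF.)

Efron, B., and Morris, C. (1972), "Limiting the Risk of Bayes and Empirical Bayes Estimators, Part II: The Empirical Bayes Case," *Journal of the American Statistical Association*, 67, 130–139.

Kantorovich, L. V. (1948), "Functional Analysis and Applied Mathematics," *Uspekhi Matematicheskikh Nauk*, 3(6), 89–185.

Klein, T., and Rio, E. (2005), "Concentration Around the Mean for Maxima of Empirical Processes," *The Annals of Probability*, 33, 1060–1077.

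Robins, J. M., and Ritov, Y. (1997), "Toward a Curse of Dimensionality Appropriate (CODA) Asymptotic Theory for Semi-Parametric Models," *Statistics in Medicine*, 16, 285–319.

Talagrand, M. (1988), "An Isoperimetric Theorem on the Cube and the Kintchine–Kahane Inequalities," *Proceedings of the American Mathematical Society*, 104, 905–909.

Tropp, J. A. (2012), "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12, 389–434.
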